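\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\oml}{\Omega^\ell}
\newcommand{\Tl}{\mathcal{T}_h^\ell}
\newcommand{\tW}{\widetilde W_h}
\newcommand{\hW}{\widehat W_h}
\newcommand{\Pin}{\Pi^\nabla_K}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title[BDDC and FETI-DP with the standard VEM stabilization]{BDDC and FETI-DP for Virtual Elements with the Standard Stabilization: Sharp Dependence on the Order}
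\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the condition number of BDDC and FETI-DP with vertex constraints depends on the order $k$ of planar virtual elements. The stabilization is the standard one, the Euclidean product of Gauss--Lobatto values and scaled monomial moments, and nothing is assumed about its stability constants. The mesh and the subdomains are shape regular and quasi-uniform. If the element angles at the interface stay uniformly below $\pi$, the bound $C(1+\log(Hk^2/h))^2$ holds, even for nonconvex elements. A hanging node on the interface adds a term $\sqrt k$. A hanging node at a cross point adds $\sqrt k\log k$, and this is the worst case. The upper bounds are independent of coefficient jumps between subdomains, and we prove matching lower bounds for a constant coefficient.
\end{abstract}

\maketitle

\section{Introduction}

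The virtual element method (VEM) \cite{basic,hitch} accepts nonconvex elements, and it treats a hanging node as an ordinary vertex with angle $\pi$. In exchange, the local energy $a^K$ is replaced by a computable form $a_h^K$ that contains a stabilization term. Most of the theory starts from the equivalence
\begin{equation}\label{stab}
c_0\,a^K(v,v)\le a_h^K(v,v)\le c_1\,a^K(v,v).
\end{equation}
For fixed order $k$ this is well understood \cite{BLR}. Its dependence on $k$ is less clear. The bounds of \cite{BCMR,AMV}, proved for particular stabilizations, lose several powers of $k$, while computations indicate a milder behavior \cite{Mill,Msurvey}.

The BDDC \cite{Dohrmann} and FETI-DP \cite{Farhat} preconditioners were extended to the VEM by Bertoluzza, Pennacchio and Prada \cite{BPP}. For subdomains of size $H$ and elements of size $h$, they bound the condition number by a multiple of $L^2$, where
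\[
L=1+\log(Hk^2/h).
\]
This agrees with the theory of $hp$ and spectral elements \cite{BCMP,Ainsworth,KPR}. Their constant contains $c_1/c_0$, so the bound is explicit in $k$ only if \eqref{stab} is uniform in $k$. Their experiments use the Euclidean (``dofi-dofi'') stabilization, for which no such uniformity was available, and still follow the polylogarithmic law up to $k=8$. Later work treats general meshes \cite{Prada}, three dimensions \cite{BPP3} and, with constants that may depend on $k$, the Stokes problem \cite{BDZS}. The recent study \cite{BKLW} of Schwarz methods considers finite and virtual elements of high order, and proves its $k$-explicit bound for finite elements.

We ask whether the bound of \cite{BPP} is true for the Euclidean stabilization. The answer depends on the angles that the elements have \emph{at the interface}. Take the degrees of freedom of \cite{hitch}, a shape regular and quasi-uniform mesh, and a conforming decomposition with the same two properties. We show that the condition number is at most a constant times
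\[
\begin{array}{ll}
L^2 & \text{if the element angles at the interface are uniformly below $\pi$},\\[1mm]
L^2+\sqrt k & \text{if this holds at the subdomain vertices},\\[1mm]
L^2+\sqrt k\log k\quad & \text{in all cases},
\end{array}
\]
see Theorem \ref{upper}. Flat and reentrant angles away from the interface have no effect. For a constant coefficient and at least one cross point, all three bounds are sharp: the second as soon as the interface carries a hanging node, and the third as soon as a cross point is a hanging node (Corollary \ref{sharp}). Thus the polylogarithmic bound fails when two square grids meet at an interface with mesh ratio $2:1$. Corollary \ref{sharp} also counts the large eigenvalues, and shows that a bounded number of extra primal constraints per hanging node does not remove the term $\sqrt k$.

The proof does not pass through \eqref{stab}. Its main step is Theorem \ref{condensed}: on every shape regular polygon, and uniformly in $k$, the statically condensed element form is equivalent to a problem of weighted polynomial approximation. This rests on a weighted Rellich identity, and on the fact that a harmonic polynomial of degree $k$ is exponentially close, on a polygon, to a polynomial whose degree is smaller by a fixed fraction of $k$.

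Section \ref{sec:vem} describes the discretization and Section \ref{sec:dd} the preconditioners. Section \ref{sec:element} studies a single element. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}.

\section{The virtual element method and its standard stabilization}\label{sec:vem}

We write $\|\cdot\|_{s,D}$ and $|\cdot|_{s,D}$ for Sobolev--Slobodeckij norms and seminorms, $\|\cdot\|_D$ for the maximum norm, and $\PP_k$ for the polynomials of total degree at most $k$. The model problem is
\[
-\nabla\cdot(\rho\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\]
on a polygon $\Omega\subset\mathbb R^2$. Let $\mathcal T_h$ be a tessellation into polygons $K$ of diameter $h_K$, on each of which $\rho=\rho_K>0$ is constant. Every mesh vertex on $\partial K$ counts as a vertex of $K$. Our hypotheses on the mesh are those of \cite{BPP}.

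\begin{assumption}\label{mesh}
Each $K$ is star-shaped with respect to a ball of radius $\gamma_0h_K$, and its vertices are at least $\gamma_1h_K$ apart. Moreover $\gamma_2h\le h_K\le h$.
\end{assumption}

The elements are then uniformly Lipschitz, they have a bounded number of vertices, and their angles lie in $[\alpha_0,2\pi-\alpha_0]$ for some $\alpha_0>0$. We fix a number $\delta\in(0,\alpha_0]$. The constants in $\lesssim$, $\gtrsim$, $\simeq$, and those called $c$, $C$, depend only on $\delta$ and on the constants in Assumptions \ref{mesh} and \ref{dec}. In particular they do not depend on $k$, $h$, $H$ or $\rho$.

Let $\BB_k(\partial K)$ be the space of continuous functions on $\partial K$ that are polynomials of degree at most $k$ on each edge, and let
\[
V^{K,k}=\{v\in H^1(K):\ v|_{\partial K}\in\BB_k(\partial K),\ \Delta v\in\PP_{k-2}\}.
\]
As in \cite{hitch}, the degrees of freedom are the values at the $k+1$ Gauss--Lobatto nodes of each edge and the moments
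\[
|K|^{-1}\int_K v\,m_\alpha,\qquad m_\alpha=\big((x-x_K)/h_K\big)^\alpha,\quad|\alpha|\le k-2,
\]
where $x_K$ is the centroid. The projection $\Pin v\in\PP_k$ minimizes $|v-p|_{1,K}$. It has the same mean as $v$ over $K$ if $k\ge2$, and over the vertices if $k=1$. The local form is
\begin{equation}\label{ah}
a_h^K(v,v)=\rho_K\Big(|\Pin v|_{1,K}^2+\sum_i\mathrm{dof}_i(v-\Pin v)^2\Big).
\end{equation}

On an edge $e$ with endpoints $P,P'$ we use the parameter $\theta\in[0,\pi]$ given by $x=P+(P'-P)\sin^2(\theta/2)$, and we set
\[
\|g\|_{*,e}^2=\int_0^\pi g^2\,d\theta .
\]
On a union of edges we add the squares. Like $|\cdot|_{1,K}$ and $|\cdot|_{1/2,\partial K}$, this norm is invariant under dilations. Let $d$ be the distance to the set of vertices. If $h_K=1$, the Hardy and trace inequalities give
\begin{equation}\label{hardy}
\|g\|_{*,\partial K}^2\simeq\int_{\partial K}g^2d^{-1/2}\lesssim\|g\|_{1/4,\partial K}^2\lesssim\|g\|^2_{3/4,K}.
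\end{equation}
Let $I_k$ be polynomial interpolation at the points $\theta=i\pi/k$ of each edge. It is the trigonometric interpolation of an even function of $\theta$, so
\begin{equation}\label{interp}
k\|g-I_kg\|_{*,e}+\|\partial_\theta I_kg\|_{*,e}\lesssim\|\partial_\theta g\|_{*,e}.
\end{equation}

\begin{lemma}\label{edge}
\begin{enumerate}[(a)]
\item If $g\in\PP_k(e)$ and $y_0,\dots,y_k$ are the Gauss--Lobatto nodes of $e$, then $\sum_ig(y_i)^2\simeq k\|g\|_{*,e}^2$.
\item The seminorm $|g|_{1/2,\partial K}$ is equivalent to the $H^{1/2}$ seminorm in the variable $\theta$. For $g\in\BB_k(\partial K)$ we have $|g|^2_{1/2,\partial K}\lesssim k\|g\|_{*,\partial K}^2$.
\item If $h_K=1$ and $g\in H^{1/2}(\partial K)$, there is $g_k\in\BB_k(\partial K)$ with
\[
\|g_k\|_{1/2,\partial K}^2+k\|g-g_k\|_{*,\partial K}^2\lesssim\|g\|_{1/2,\partial K}^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
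(a) Let $e=[-1,1]$. The nodes are $c/k$ apart in $\theta$. The quadrature weights satisfy $w_i\lesssim k^{-1}(1-y_i^2)^{1/2}$ for $0<i<k$ and $w_0=w_k\simeq k^{-2}$, see \cite{BM,Szego}. By the spacing, $\sum g(y_i)^2\lesssim k\|g\|_*^2+k^{-1}\|\partial_\theta g\|_*^2$, and $\|\partial_\theta g\|_*\le k\|g\|_*$.

For the converse, let first $g(\pm1)=0$. Then
\[
\int g^2\le\sum_{0<i<k} w_ig(y_i)^2,\qquad\int\frac{g^2}{1-x^2}=\sum_{0<i<k}w_i\frac{g(y_i)^2}{1-y_i^2}.
\]
Interpolating these two bounds for the map from nodal values to $g$, we get
\[
\|g\|_*^2\le\sum_{0<i<k} w_i(1-y_i^2)^{-1/2}g(y_i)^2\lesssim k^{-1}\sum_i g(y_i)^2.
\]
The Lagrange function $l$ of an endpoint has $\int l^2\lesssim k^{-2}$. Hence $|l|\lesssim1$ by the inverse inequality, and splitting the integral at $1-x^2=k^{-2}$ gives $\|l\|_*^2\lesssim k^{-1}$.

(b) Let $\theta$ run through the edges consecutively. The derivative of arclength with respect to $\theta$ is comparable to $h_K\dist(\theta,\pi\mathbb Z)$, which is a doubling weight. The change of variable is thus uniformly quasisymmetric, and such maps preserve the $H^{1/2}$ seminorm up to constants \cite{NS}. Finally, $|g|_{1/2}^2\lesssim\|g\|_*\|\partial_\theta g\|_*\le k\|g\|_*^2$.

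(c) Let $g_k$ be the $\|\cdot\|_*$-orthogonal projection of $g$. By \eqref{interp} and the inverse inequality, this projection also satisfies \eqref{interp} on $\partial K$. Interpolate between $L^2$ and $H^1$ in the variable $\theta$ and use (b).
\end{proof}

\section{Domain decomposition}\label{sec:dd}

The elements are grouped into sets $\Tl$, whose unions are polygonal subdomains $\oml$ with vertices at mesh vertices.

\begin{assumption}\label{dec}
The subdomains satisfy Assumption \ref{mesh} with $H\ge h$ in place of $h$. Two subdomain boundaries that intersect do so in one common vertex or one common edge. On $\oml$ the coefficient is a constant $\rho_\ell$.
\end{assumption}

The common edges $E$ are the \emph{macro edges}, and their closed union is the interface $\Gamma$. Their endpoints are the \emph{subdomain vertices}. Those inside $\Omega$ are the \emph{cross points}. To exclude a trivial case, we suppose that $\Gamma$ has a node that is not a subdomain vertex.

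By shape regularity there is $r_0\simeq h$ with the following property. Within each subdomain, the discs $D_P=B(P,4r_0)$ around the mesh vertices are disjoint, and $D_P$ meets only the elements and edges that contain $P$. We fix smooth cutoffs $\chi_P$ at scale $r_0$, equal to $1$ on $B(P,2r_0)$ and supported in $B(P,3r_0)$.

\begin{definition}\label{blunt}
A vertex $P$ of an element $K$ is \emph{blunt for $K$} if the angle of $K$ at $P$ exceeds $\pi-\delta$. It is \emph{blunt for $\oml$} if it is blunt for some $K\in\Tl$, and \emph{blunt} if it is so for some element.

A vertex $P\in\Gamma\cap\Omega$ is a \emph{hanging node} if some element $K$ has angle $\pi$ at $P$, both edges of $K$ at $P$ lie on $\Gamma$, and at least two other elements contain $P$.
\end{definition}

A hanging node is not blunt for these other elements. Likewise, a vertex inside a macro edge is blunt only if some element has angle exactly $\pi$ there. If the subdomains are rectangles, no subdomain vertex is blunt, provided $\delta\le\pi/2$.

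Let $W_h^\ell$ be the space of continuous functions on $\partial\oml$ that have degree at most $k$ on each mesh edge and vanish on $\partial\Omega$. For $g\in\BB_k(\partial K)$ and $w\in W_h^\ell$, the Schur complement forms of an element and of a subdomain are
\[
\sigma_K(g)=\rho_K^{-1}\min_{v\in V^{K,k},\ v|_{\partial K}=g}a_h^K(v,v),\qquad
\sigma_\ell(w)=\min_{g|_{\partial\oml}=w}\ \sum_{K\in\Tl}\sigma_K(g).
\]
In the second minimum, $g$ ranges over the continuous piecewise polynomials of degree $k$ on the edges of $\Tl$. On $\prod_\ell W_h^\ell$ we set $s(w)=\sum_\ell\rho_\ell\sigma_\ell(w^\ell)$.

Let $\tW$ be the subspace of functions continuous at the cross points, and $\hW$ that of functions continuous across $\Gamma$. The form $s$ defines operators $\widetilde S$ and $\widehat S$ on them. For a fixed $\gamma\ge1/2$, the average $E_D:\tW\to\hW$ is given on $E=\partial\oml\cap\partial\Omega^m$ by
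\[
E_Dw=\frac{\rho_\ell^\gamma w^\ell+\rho_m^\gamma w^m}{\rho_\ell^\gamma+\rho_m^\gamma}.
\]

\subsection*{The two preconditioners}
Let $B$ map $w\in\tW$ to its jumps, and define $B_D^T$ by $B_D^TB=I-E_D$. As in \cite{BPP}, the preconditioned BDDC and FETI-DP operators are
\[
(E_D\widetilde S^{-1}E_D^T)\,\widehat S\qquad\text{and}\qquad(B_D\widetilde SB_D^T)\,(B\widetilde S^{-1}B^T).
\]
By \cite{MS}, their eigenvalues are at least $1$ and agree, with multiplicity, except that $1$ may occur more often for BDDC. The BDDC eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ are the nonzero stationary values of
\begin{equation}\label{rayleigh}
s(E_Dw)/s(w),\qquad w\in\tW .
\end{equation}
In particular both condition numbers are at most $\lambda_1$.

\section{The condensed element form}\label{sec:element}

For a function $g$ on $\partial K$, not necessarily discrete, define
\begin{equation}\label{defQ}
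\Q_K(g)=\min_{p\in\PP_k}\big\{|p|_{1,K}^2+k\|g-p\|_{*,\partial K}^2\big\}.
\end{equation}
Its square root is a seminorm. We will show that $\sigma_K\simeq\Q_K$. The difficulty is that the interior moments do not let us choose $p=\Pin v$ freely. With $\nu$ the outer normal, we must have $\int_{\partial K}(g-p)\partial_\nu q=0$ for every harmonic $q\in\PP_k$.

In this section $h_K=1$, $K$ is closed, and we identify $\mathbb R^2$ with $\mathbb C$. Let $\Phi$ map the exterior of $K$ conformally onto that of the unit disc, with $\Phi(z)\sim z/\capa K$ at infinity. The Green function is $G=\log|\Phi|$, extended by zero on $K$. The Faber polynomial $F_m$ is the polynomial part of $\Phi^m$. By \cite{KP}, $\|F_m\|_K$ is at most the total rotation of $\partial K$ divided by $\pi$. So, for a uniform constant $A\ge1$, the maximum principle gives
\begin{equation}\label{faber}
\|F_m\|_K\le A,\qquad|F_m-\Phi^m|\le A+1\ \text{ outside }K .
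\end{equation}
Inside $K$ we have $F_m(z)=\frac1{2\pi i}\int_{\partial K}\Phi(\zeta)^m(\zeta-z)^{-1}d\zeta$. By the Riemann--Lebesgue lemma, $F_m\to0$ locally uniformly in the interior.

\begin{lemma}\label{reduce}
There is $\kappa\gtrsim1$ with the following property. For every polynomial $f(z)$ of degree at most $k$, there is a polynomial $\tilde f(z,\bar z)$ of total degree at most $(1-\kappa)k$ such that $\|f-\tilde f\|_K\lesssim e^{-ck}\|f\|_K$.
\end{lemma}

\begin{proof}
In this proof polynomials have complex coefficients. Put
\[
\varepsilon_m(K)=\min_{T\in\PP_{m-1}}\|F_m-T\|_K=(\capa K)^{-m}\min_{T\in\PP_{m-1}}\|z^m-T\|_K .
\]

\emph{Step 1: $\inf_m\varepsilon_m(K)=0$ for each fixed $K$.} Let $\{l_i=0\}$, $1\le i\le n'$, be the distinct lines that carry edges. Let $Z_i$ be the union of the edges on the $i$th line, and $G_i$ its Green function. The function $G-G_i$ is nonpositive, subharmonic on the connected set $\mathbb C\setminus Z_i$, and negative inside $K$. So it is negative off $Z_i$, and $G\le t<1$ on $\{G_i\le1\}$ for some $t$. On that set $|F_j|\le Ae^{tj}$.

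The Bernstein--Walsh theorem \cite{Walsh} says that a function holomorphic and bounded by $1$ on $\{G_i<1\}$ is approximated on $Z_i$ by polynomials of degree $j$ with error $O(e^{-t'j})$, uniformly, for each $t'<1$. Hence there are polynomials $f_{ij}(z)$ of degree at most $j-n'$ with $\|F_j-f_{ij}\|_{Z_i}\to0$ as $j\to\infty$.

On the $i$th line, $\pi_i=\prod_{i'\ne i}l_{i'}$ coincides with a nonzero polynomial $Y_i(z)$. Let $Y=\prod_iY_i$ and
\[
R_j=YF_j-\sum_i\pi_i\,(Y/Y_i)\,f_{ij}.
\]
On $Z_i$ this equals $Y(F_j-f_{ij})$, so $\|R_j\|_{\partial K}\to0$. The sum has degree less than $\deg Y+j$. Therefore, with $m=\deg Y+j+j'$, the product $R_jF_{j'}$ equals a nonzero multiple of $F_m$ modulo $\PP_{m-1}$, and the multiple does not depend on $j,j'$. Since $F_{j'}$ is bounded and tends to zero in the interior,
\[
\limsup_{j'\to\infty}\|R_jF_{j'}\|_K\le A\|R_j\|_{\partial K}.
\]
This proves the claim.

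\emph{Step 2.} Set $\Lambda=2A+2$. The admissible polygons of unit diameter form a compact family up to translation, and each $\varepsilon_m$ is upper semicontinuous in the vertices. By Step 1 there are $m\lesssim1$ and $T\in\PP_{m-1}$ such that $F:=F_m=T+R$ with $\|R\|_K\le\Lambda^{-8}$.

On and outside the curve $\mathcal C=\{|\Phi|^m=\Lambda\}$ we have $|F|\ge A+1$. Cauchy's formula gives the classical expansion in powers of a polynomial \cite{Walsh},
\[
f=\sum_{j\le k/m}a_jF^j,\qquad a_j(z)=\frac1{2\pi i}\int_{\mathcal C}\frac{f(\zeta)}{F(\zeta)^{j+1}}\,\frac{F(\zeta)-F(z)}{\zeta-z}\,d\zeta .
\]
Here $\deg a_j<m$. Since $|f|\le|\Phi|^k\|f\|_K$ outside $K$, we have $\|a_j\|_K\lesssim\Lambda^{k/m}\|f\|_K$.

Keep the terms with $j\le k/(2m)$. In the others, expand $F^j=\sum_i\binom jiR^iT^{j-i}$ and discard the indices $i>j/2$. This changes $F^j$ by at most $2^j\Lambda^{-4j}(A+1)^j=\Lambda^{-3j}$. The total error is thus $\lesssim\Lambda^{-k/(2m)}\|f\|_K$, and what remains has degree at most $m+k(1-\frac1{2m})$. This proves the lemma for large $k$. For bounded $k$ take $\tilde f=0$.
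\end{proof}

We use the spare degrees to build a multiplier for the Rellich identity. Let
\[
N(p)^2=|p|_{1,K}^2+k\|p\|_{*,\partial K}^2 .
\]

\begin{lemma}\label{infsup}
For every harmonic $q\in\PP_k$,
\[
X:=\int_{\partial K}d^{1/2}|\nabla q|^2\lesssim kD^2,\qquad\text{where}\quad D=\sup_{p\in\PP_k}\frac1{N(p)}\int_{\partial K}p\,\partial_\nu q .
\]
\end{lemma}

\begin{proof}
Let $q$ have zero mean. By \eqref{hardy}, $N(q)^2\lesssim k|q|_{1,K}^2$, so the choice $p=q$ yields
\begin{equation}\label{low}
|q|_{1,K}^2\lesssim kD^2 .
\end{equation}
This suffices for bounded $k$, and we now take $k$ large. Put $f=q_x-iq_y$, a polynomial in $z$ of degree less than $k$. We regard complex numbers as vectors, so that $\beta\cdot\nabla q=\RE(\beta f)$. Let $P_1,\dots,P_n$ be the vertices and $x_*$ the center of the ball in Assumption \ref{mesh}.

\emph{Step 1: a field for each vertex.} Choose coordinates with $P_j=0$ and $x_*$ on the positive real axis. By star-shapedness, $K$ avoids a sector of opening $\gtrsim1$ around the negative axis. The two edges at $0$ have directions $e^{i\phi}$ with $c\le|\phi|\le\pi-c$, one on each side of the real axis. On these edges
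\begin{equation}\label{signs}
-z^{1/2}\cdot\nu=|z|^{1/2}\sin(|\phi|/2),\qquad(-1)\cdot\nu=\sin|\phi| .
\end{equation}
Let $\mu\pi$ be the exterior angle at $0$. Straightening it by a power map and applying Harnack's inequality, we obtain
\begin{equation}\label{green}
G(z)\lesssim|z|^{1/\mu}\quad(|z|\le1),\qquad G(-t)\gtrsim\min\{t,1\}^{1/\mu}\quad(t>0).
\end{equation}
Set $m=\lfloor\kappa k/2\rfloor$ and $\varrho_j=Rk^{-\mu}$. Given $\varepsilon>0$, by \eqref{faber} and \eqref{green} we can choose the constant $R$ so that $\|F_m\|_K\le\varepsilon|F_m(-t)|$ for all $t\ge\varrho_j$. The function
\[
\psi(z)=\frac1\pi\int_{\varrho_j}^\infty\frac z{z+t}\Big(1-\frac{F_m(z)}{F_m(-t)}\Big)\frac{dt}{\sqrt t}
\]
is a polynomial of degree at most $m$. Recall that $z^{1/2}=\frac1\pi\int_0^\infty z(z+t)^{-1}t^{-1/2}dt$, and note that $|z+t|\gtrsim|z|+t$ on $K$. Hence
\[
|\psi(z)-z^{1/2}|\le C\varepsilon|z|^{1/2}+C\varrho_j^{1/2}\quad\text{on }K,
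\]
with $C$ independent of $\varepsilon$. Fix $\varepsilon$ small and $M$ large, and put $\beta_j=-\psi-M\varrho_j^{1/2}$. By \eqref{signs}, $\beta_j\cdot\nu\gtrsim|z|^{1/2}$ on the two edges at $P_j$. Also $|\beta_j|^2\lesssim|z|+\varrho_j$ on $K$.

Return to common coordinates. Let $b_0=\prod_j|z-P_j|^2$, $b_j=b_0/|z-P_j|^2$, $\beta_0=M_0(z-x_*)$ and
\[
\beta=\sum_{j=0}^nb_j\beta_j .
\]
For $j\ge1$ we have $b_j\simeq1$ on $B(P_j,r_0)$ and $|b_j\beta_j|\lesssim b_0$ on the rest of $K$. Moreover $(z-x_*)\cdot\nu\ge\gamma_0$ on $\partial K$. For a large constant $M_0$, therefore,
\begin{equation}\label{beta}
\beta\cdot\nu\gtrsim d^{1/2},\qquad|\beta|^2\lesssim d+\sum_{j\ge1}\varrho_j\mathbf 1_{B(P_j,\varrho_j)}\qquad\text{on }\partial K .
\end{equation}
The $\beta_j$ are holomorphic and bounded, so $|\bar\partial\beta|\lesssim1$ on $K$. The total degree of $\beta$ is at most $\kappa k$.

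\emph{Step 2: the size of $f$ near a vertex.} Again let $P_j=0$, and write $\varrho=\varrho_j$. Apply Cauchy's formula to $f$ inside $K$ and to $f\Phi^{-k}$ outside. For $|\zeta|=2\varrho$ we have $kG(\zeta)\lesssim1$ by \eqref{green}, and so
\[
|f(\zeta)|^2\lesssim\Big(\int_{\partial K}\frac{|f|}{|z-\zeta|}\Big)^2\le X\int_{\partial K}\frac{d^{-1/2}}{|z-\zeta|^2}\lesssim\frac{X\varrho^{-1/2}}{\dist(\zeta,\partial K)} .
\]
The mean of $\dist(\zeta,\partial K)^{-1/2}$ over this circle is $\lesssim\varrho^{-1/2}$. Cauchy's formula on the circle now gives $|f|^2\lesssim X\varrho^{-3/2}$ on $B(P_j,\varrho)$. With \eqref{hardy} and \eqref{beta}, it follows that $p=\RE(\beta f)$ satisfies $\|p\|_{*,\partial K}^2\lesssim X$.

\emph{Step 3: the test function.} Write $p=\sum_jb_ju_j$ with $u_j=\RE(\beta_jf)$. The $u_j$ are harmonic and $\|u_j\|_{0,K}\lesssim|q|_{1,K}$. Thus
\[
\Delta p=\sum_j\big(2\nabla\cdot(u_j\nabla b_j)-u_j\Delta b_j\big)
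\]
has $H^{-1}(K)$ norm $\lesssim|q|_{1,K}$. Since $p\in\PP_{2k}$, Lemma \ref{edge}(b) gives $|p|_{1/2,\partial K}^2\lesssim kX$. Consequently $N(p)^2\lesssim kX+|q|_{1,K}^2$.

From $2\RE(\beta f)\RE(\nu f)=|f|^2\beta\cdot\nu+\RE(\beta\nu f^2)$ and the divergence theorem we get the Rellich identity
\[
\int_K\nabla p\cdot\nabla q=\int_{\partial K}p\,\partial_\nu q=\frac12\int_{\partial K}|f|^2\,\beta\cdot\nu+\RE\int_Kf^2\,\bar\partial\beta\ \ge\ cX-C|q|_{1,K}^2 .
\]
Take $\tilde f$ from Lemma \ref{reduce}. Then $\tilde p=\RE(\beta\tilde f)$ belongs to $\PP_k$. Inverse inequalities cost only powers of $k$, so $N(p-\tilde p)\lesssim|q|_{1,K}$. Hence
\[
X\lesssim D\,N(\tilde p)+|q|_{1,K}^2\lesssim D\sqrt{kX}+D|q|_{1,K}+|q|_{1,K}^2,
\]
and \eqref{low} completes the proof.
\end{proof}

\begin{theorem}\label{condensed}
Let $K$ satisfy Assumption \ref{mesh} and let $a_h^K$ be given by \eqref{ah}. Then, uniformly in $k$,
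\[
\sigma_K(g)\simeq\Q_K(g)\gtrsim|g|_{1/2,\partial K}^2\qquad\text{for all }g\in\BB_k(\partial K).
\]
\end{theorem}

\begin{proof}
Taking $p=\Pin v$ in \eqref{defQ} and using Lemma \ref{edge}(a) shows $\Q_K\lesssim\sigma_K$. The last inequality follows from $g=p+(g-p)$, the trace theorem and Lemma \ref{edge}(b).

It remains to prove $\sigma_K\lesssim\Q_K$. Let $p_0$ attain the minimum in \eqref{defQ}. For harmonic $q\in\PP_k$, Lemma \ref{infsup} gives
\[
\Big|\int_{\partial K}(g-p_0)\partial_\nu q\Big|\lesssim\sqrt k\,\|g-p_0\|_{*,\partial K}\,D .
\]
Here $D$ is the norm of $\partial_\nu q$ in the dual of $(\PP_k,N)$. By the Hahn--Banach theorem there is $p_1\in\PP_k$ with $N(p_1)^2\lesssim\Q_K(g)$ such that $\xi=g-p_0-p_1$ is orthogonal to all these normal derivatives. With $p=p_0+p_1$ we have $|p|_{1,K}^2+k\|\xi\|_{*,\partial K}^2\lesssim\Q_K(g)$.

The Laplacian maps $\PP_k$ onto $\PP_{k-2}$. By the orthogonality just obtained, there is $y\in V^{K,k}$ with trace $\xi$ and with moments given by
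\[
\int_Ky\,\Delta q=\int_{\partial K}\xi\,\partial_\nu q\qquad\text{for all }q\in\PP_k .
\]
By Green's formula, $\Pin y$ is a constant $\bar y$.

We estimate the moments of $y$. For $x\in K$, the distance $|x-x_K|$ is at most the mean of $|x-\cdot|$ over $K$. This function is at most $1$ on $K$, and at most $1-\gamma_0/2$ on $B(x_*,\gamma_0/2)$. So $K$ lies in a disc with center $x_K$ and a uniform radius $\vartheta<1$. On that disc, the solution of $\Delta q_\alpha=m_\alpha$ with zero boundary values is a polynomial of degree $|\alpha|+2$, and $|\nabla q_\alpha|\lesssim\vartheta^{|\alpha|}$. Hence
\[
\Big|\int_Ky\,m_\alpha\Big|\lesssim\vartheta^{|\alpha|}\|\xi\|_{*,\partial K}\qquad(|\alpha|\le k-2).
\]
In particular $|\bar y|\lesssim\|\xi\|_{*,\partial K}$, which is also clear for $k=1$.

The function $v=p+y$ has trace $g$, and $\Pin v=p+\bar y$. The squared moments of $v-\Pin v=y-\bar y$ sum to at most $C\|\xi\|_*^2$. Its squared nodal values sum to at most $Ck\|\xi\|_*^2$. Thus $\sigma_K(g)\lesssim\Q_K(g)$.
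\end{proof}

The angles of $K$ enter through the following approximation result.

\begin{lemma}\label{approx}
For any $h_K$, and $v\in H^1(K)$ or $v\in H^2(K)$ respectively,
\begin{equation}\label{crude}
\Q_K(v)\lesssim\sqrt k\,|v|_{1,K}^2,\qquad\Q_K(v)\lesssim|v|_{1,K}^2+k^{-3/2}h_K^2|v|_{2,K}^2 .
\end{equation}
If $v\in H^1(K)$ is constant on $K\cap B(P,r_0)$ for each vertex $P$ that is blunt for $K$, then
\begin{equation}\label{fine}
\Q_K(v)\lesssim|v|_{1,K}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $h_K=1$. By \cite{BS} and Sobolev extension, there is a linear operator $\Pi_k$ into $\PP_k$ with $\|v-\Pi_kv\|_{t,K}\lesssim k^{t-s}\|v\|_{s,K}$ for $0\le t\le s$ and $s=1,2$. Subtract from $v$ a polynomial of degree $s-1$, take $t=1$ and $t=3/4$, and use \eqref{hardy}. This gives \eqref{crude}. The multiplicative trace inequality also gives
\begin{equation}\label{mult}
\|v-\Pi_kv\|_{1,K}^2+k\|v-\Pi_kv\|_{0,\partial K}^2\lesssim\|v\|_{1,K}^2 .
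\end{equation}

For \eqref{fine} we may assume that $k$ is large and that $v$ has zero mean. At a vertex $P$ that is not blunt, let $T_P\subset K$ be the triangle with two sides of length $4r_0$ along the edges at $P$. Choose $r_1\simeq1$, $r_1\le r_0$, such that $K\cap B(P,2r_1)\subset T_P$ for all these vertices. A smooth partition of unity splits $v$ into pieces $v_P$ supported in $B(P,r_1)$, one for each vertex, and a remainder $v'$ that vanishes on every $B(P,r_1/2)$.

For $v'$ take $p=b_0\,\Pi_{k-2n}(v'/b_0)$, with $b_0$ as in Lemma \ref{infsup}. Since $b_0^2d^{-1/2}\lesssim1$, \eqref{mult} gives the required bound. If $P$ is blunt, $v_P$ is a constant times a smooth cutoff, and the second bound in \eqref{crude} applies.

If $P$ is not blunt, let $m=\lfloor\varepsilon k\rfloor$. Apply Lemma \ref{edge}(c) on $T_P$, followed by the extension theorem of \cite{BCMP}, which lifts $\BB_m(\partial T_P)$ into $\PP_m$ with an $H^{1/2}$ to $H^1$ bound independent of $m$. We obtain $u\in\PP_m$ with
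\[
\|u\|_{1,T_P}^2+m\|v_P-u\|_{*,\partial T_P}^2\lesssim|v|_{1,K}^2 .
\]
On all of $K$ we have $|u|+|\nabla u|\le C^m\|u\|_{1,T_P}$. Let $\zeta$ be the Bernstein polynomial of degree $\lfloor k/4\rfloor$, in the variable $|x-P|^2$, of a Lipschitz cutoff equal to $1$ for $|x-P|\le4r_1/3$ and to $0$ for $|x-P|\ge5r_1/3$. Then $|\zeta|+|\nabla\zeta|\lesssim1$ on $K$. By the binomial tail bound, $|1-\zeta|\lesssim e^{-ck}$ on $B(P,r_1)$ and $|\zeta|+|\nabla\zeta|\lesssim e^{-ck}$ on $K\setminus B(P,2r_1)$. Fix $\varepsilon\le1/2$ so that $C^m\le e^{ck/2}$. Then $p=\zeta u\in\PP_k$ shows that $\Q_K(v_P)\lesssim|v|_{1,K}^2$.
\end{proof}

\section{Analysis of the preconditioners}\label{sec:upper}

We first pass from elements to subdomains. For $v\in H^1(\oml)$ and any function $w$ on $\partial\oml$, set
\[
\Q_\ell(v;w)=\sum_{K\in\Tl}\Q_K(v)+k\|w-v\|_{*,\partial\oml}^2 .
\]

\begin{proposition}\label{sub}
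For all $w\in W_h^\ell$ and $v\in H^1(\oml)$,
\[
|w|_{1/2,\partial\oml}^2\lesssim\sigma_\ell(w)\lesssim\Q_\ell(v;w).
\]
\end{proposition}

\begin{proof}
Extend the minimizer $g$ in the definition of $\sigma_\ell$ harmonically into each element. By Theorem \ref{condensed} the extension has Dirichlet energy $\lesssim\sigma_\ell(w)$. The trace theorem gives the first inequality.

For the second, let $p_K$ attain $\Q_K(v)$. Define $g$ by its nodal values: those of $w$ on $\partial\oml$, and at any other node that of $p_K$ for one element $K$ containing it. At each node of each element $K$, the difference $g-p_K$ is a sum of boundedly many jumps across edges through that node. These jumps are $p_{K'}-p_{K''}$ on interior edges and $w-p_{K'}$ on boundary edges. Each is a polynomial of degree at most $k$ on its edge. By Lemma \ref{edge}(a), and after adding and subtracting $v$ in each jump,
\[
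\sum_Kk\|g-p_K\|_{*,\partial K}^2\lesssim\sum_ek\|\text{jump}\|_{*,e}^2\lesssim\Q_\ell(v;w).
\]
Now apply Theorem \ref{condensed}.
\end{proof}

Let $E\subset\partial\oml$ be a macro edge, and let $\eta\in W_h^\ell$ vanish outside $E$. We use the following estimates from \cite[Lemma 4.1 and the proof of Lemma 4.2]{BPP}, see also \cite{BCMP,Ainsworth}:
\begin{equation}\label{known}
|\eta|_{1/2,\partial\oml}^2\lesssim L^2|\eta|_{1/2,E}^2,\qquad\|\eta\|_e^2\lesssim(1+\log k)|\eta|_{1/2,e}^2 .
\end{equation}
In the second, $e\subset E$ is a mesh edge at an endpoint of $E$. Both concern piecewise polynomials of one variable and do not involve the stabilization.

\begin{lemma}\label{macro}
For such $\eta$ we have $\sigma_\ell(\eta)\lesssim(L^2+\tau)|\eta|_{1/2,E}^2$, where
\begin{enumerate}[(a)]
\item $\tau=0$ if no vertex on $E$, endpoints included, is blunt for $\oml$;
\item $\tau=\sqrt k$ if the endpoints of $E$ are not blunt for $\oml$;
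\item $\tau=\sqrt k(1+\log k)$ in general.
\end{enumerate}
In case (b), for $1\le j\le k$, one may take $\tau=\sqrt{k/j}$ if $\eta$ satisfies at most $Cj$ suitable linear conditions for each blunt vertex on $E$.
\end{lemma}

\begin{proof}
For each vertex $P\in\partial\oml$ that is blunt for $\oml$, let $c_P$ be the mean of $\eta$ on $\partial\oml\cap D_P$ and let $\eta_P=\chi_P(\eta-c_P)$. This vanishes unless $P\in E$. It has an extension $U_P$, linear in $\eta$ and supported in $D_P$, with
\[
|U_P|_{1,\oml}\lesssim|\eta|_{1/2,\partial\oml\cap D_P}.
\]
The discs are disjoint. So the harmonic extension $U$ of $\eta'=\eta-\sum_P\eta_P$ satisfies $|U|_{1,\oml}\lesssim|\eta|_{1/2,\partial\oml}$. Note that $\eta'=c_P$ on $\partial\oml\cap B(P,2r_0)$.

For a mesh vertex $P$ inside $\oml$, let $c_P$ be the mean of $U$ on $B(P,2r_0)$. Take cutoffs $\chi_P'$ equal to $1$ on $B(P,r_0)$ and supported in $B(P,2r_0)$, and put
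\[
v'=U-\sum_P\chi'_P(U-c_P).
\]
The sum runs over the interior vertices and the blunt boundary vertices. Then $v'$ has trace $\eta'$, and $|v'|_{1,\oml}\lesssim|U|_{1,\oml}$ by the Poincar\'e and Friedrichs inequalities. Estimate \eqref{fine} applies to $v'$ on every element. With \eqref{known} we get $\Q_\ell(v';\eta')\lesssim L^2|\eta|_{1/2,E}^2$.

Each element meets a bounded number of discs. Hence, for any functions $v_P\in H^1(\oml)$ supported in $D_P$, Proposition \ref{sub} with $v=v'+\sum v_P$ yields
\begin{equation}\label{split}
\sigma_\ell(\eta)\lesssim L^2|\eta|_{1/2,E}^2+\sum_{P\in E\text{ blunt for }\oml}\Q_\ell(v_P;\eta_P).
\end{equation}
This proves (a). If $P$ is inside $E$, take $v_P=U_P$. By \eqref{crude} its contribution is $\lesssim\sqrt k|\eta|^2_{1/2,E\cap D_P}$. Summing over $P$ gives (b).

For the refinement of (b), let $K$ be the element of $\Tl$ that contains $P$, scaled to $h_K=1$, and let $\xi=U_P-\Pi_kU_P$. At both ends of each edge of $K$, divide the $\theta$-interval of length $\sqrt{j/k}$ into $j$ equal parts. Require $\int\xi\,d\theta=0$ on each part. These are at most $Cj$ linear conditions on $\eta$. Use the Poincar\'e inequality in $H^{1/2}$ on the parts, and $d^{-1/2}\lesssim\sqrt{k/j}$ elsewhere. By Lemma \ref{edge}(b) and \eqref{mult},
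\[
k\|\xi\|_{*,\partial K}^2\lesssim\frac k{\sqrt{jk}}\,|\xi|_{1/2,\partial K}^2+k\sqrt{k/j}\,\|\xi\|_{0,\partial K}^2\lesssim\sqrt{k/j}\,|U_P|_{1,K}^2,
\]
which is the required improvement.

For (c), let $P$ be an endpoint of $E$, and scale to $h=1$. Let $e\subset E$ and $e'$ be the mesh edges of $\partial\oml$ at $P$. Put $Z^2=\|\eta\|_e^2+|\eta|_{1/2,e}^2$. Extend $\eta|_e$ to $V\in H^1(\mathbb R^2)$ with $\|V\|_{1,\mathbb R^2}+\|V\|_{L^\infty}\lesssim Z$. Let $\Theta$ be the product of $\chi_P$, a smooth function of the polar angle equal to $1$ on $e$ and $0$ on $e'$, and a radial cutoff equal to $0$ for $|x-P|\le1/k$ and $1$ for $|x-P|\ge2/k$. Then $|\nabla^i\Theta|\lesssim(|x-P|+1/k)^{-i}$ for $i\le2$.

Take $v_P=\Theta V-c_P\chi_P$. Its trace differs from $\eta_P$ only within distance $2/k$ of $P$, so $k\|\eta_P-v_P\|_*^2\lesssim\sqrt kZ^2$. Write $V=V_0+V_1$, where $V_0$ is the mollification of $V$ at scale $1/k$. Then $k\|V_1\|_0+k^{-1}|V_0|_2\lesssim Z$, and therefore
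\[
|\Theta V_1|_1^2\lesssim Z^2,\qquad|\Theta V_0|_1^2\lesssim(1+\log k)Z^2,\qquad|\Theta V_0|_2^2\lesssim k^2Z^2 .
\]
Apply the first bound of \eqref{crude} to $\Theta V_1-c_P\chi_P$ and the second to $\Theta V_0$. This gives $\Q_\ell(v_P;\eta_P)\lesssim\sqrt kZ^2$. Now (c) follows from \eqref{known} and \eqref{split}.
\end{proof}

\begin{theorem}\label{upper}
Let Assumptions \ref{mesh} and \ref{dec} hold, and let $a_h^K$ be given by \eqref{ah}. Then $\lambda_1$, and with it the BDDC and FETI-DP condition numbers, is at most a constant times
\begin{enumerate}[(a)]
\item $L^2$, if no vertex on $\Gamma$ is blunt;
\item $L^2+\sqrt k$, if no subdomain vertex is blunt;
\item $L^2+\sqrt k\log k$, in general.
\end{enumerate}
In case (b), if $\Gamma$ carries $N_b$ blunt vertices and $1\le j\le k$, then at most $CjN_b$ eigenvalues exceed $C(L^2+\sqrt{k/j})$.
\end{theorem}

\begin{proof}
We use the usual reduction to macro edges, as in \cite{BPP}. For $w\in\tW$ and $E=\partial\oml\cap\partial\Omega^m$, let $\eta_E$ be $w^\ell-w^m$ on $E$, extended by zero. It is continuous, because the jump vanishes at the endpoints. Since $\gamma\ge1/2$,
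\[
\rho_\ell\rho_m^{2\gamma}(\rho_\ell^\gamma+\rho_m^\gamma)^{-2}\le\min\{\rho_\ell,\rho_m\}.
\]
Each subdomain has a bounded number of edges. Lemma \ref{macro} and Proposition \ref{sub} therefore give
\begin{align*}
s(w-E_Dw)&\lesssim\sum_E\min\{\rho_\ell,\rho_m\}\big(\sigma_\ell(\eta_E)+\sigma_m(\eta_E)\big)\\
&\lesssim(L^2+\tau)\sum_\ell\rho_\ell|w^\ell|_{1/2,\partial\oml}^2\lesssim(L^2+\tau)\,s(w).
\end{align*}
This bounds \eqref{rayleigh}. In case (b) the same estimate holds with $\tau=\sqrt{k/j}$ on a subspace of codimension at most $CjN_b$. The min--max principle gives the last claim.
\end{proof}

\section{Sharpness of the bounds}\label{sec:lower}

In this section $\rho=1$, so $E_D$ is the arithmetic mean, and we scale to $h=1$. We fix $\varphi\in C_c^\infty(1/2,3/2)$ with $0\le\varphi\le1=\varphi(1)$. The first lemma adapts the logarithmic test functions known from finite elements, cf.\ \cite{BrennerSung}.

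\begin{lemma}\label{lowlog}
The smallest eigenvalue of each preconditioned operator is $\lesssim1$. If there is a cross point, then $\lambda_1\gtrsim L^2$.
\end{lemma}

\begin{proof}
For the first claim it suffices to treat FETI-DP. Its eigenvalues are the stationary values of $s(B_D^T\eta)/\min\{s(w):Bw=\eta\}$. Let $k\ge2$, and take a mesh edge $e$ in a macro edge $E$. Let $g$ be a smooth bump on $e$, equal to $1$ on its middle half and to $0$ within distance $r_0$ of its ends, and let $\eta=I_kg$. The numerator is $\lesssim1$ by Proposition \ref{sub}, \eqref{fine} and \eqref{interp}. The denominator is $\gtrsim|\eta|_{1/2,E}^2\gtrsim1$, since $\eta$ is bounded in $H^1(d\theta)$ and takes the values $0$ and $1$. For $k=1$ use a hat function and \eqref{crude}.

Now let $P$ be a cross point and $E=\partial\oml\cap\partial\Omega^m$ a macro edge at $P$. We may assume that $L$ is large. Put $r_1=k^{-1/2}$ and $r_2=cH$, with $c$ so small that $B(P,r_2)\subset\Omega$ meets only the macro edges at $P$. Then $\Lambda=\log(r_2/r_1)\simeq L$. The function
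\[
v(x)=\varphi\big(\tfrac12+\Lambda^{-1}\log(|x-P|/r_1)\big)
\]
is supported in $r_1<|x-P|<r_2$ and satisfies $|\nabla^iv|\lesssim\Lambda^{-1}|x-P|^{-i}$ for $i=1,2$. Hence
\[
|v|_{1,\Omega^m}^2\lesssim\Lambda^{-1},\qquad k^{-1}|v|_{2,\Omega^m}^2+k^{-1}\|\partial_\theta v\|_{*,\partial\Omega^m}^2\lesssim\Lambda^{-2}.
\]
Let $w^m=I_kv$, with all other components zero. Then $w\in\tW$, and $s(w)\lesssim\Lambda^{-1}$ by Proposition \ref{sub}, \eqref{crude} and \eqref{interp}. Also by \eqref{interp}, $|v-I_kv|\lesssim\Lambda^{-1}$ pointwise. On $\partial\oml$, the average $E_Dw$ equals $w^m/2$ on $E$ and zero elsewhere. Thus
\[
s(E_Dw)\gtrsim|E_Dw|_{1/2,\partial\oml}^2\gtrsim\int_E\frac{(w^m)^2}{|x-P|}\gtrsim\Lambda .\qedhere
\]
\end{proof}

Let $P$ be a hanging node, $K\in\Tl$ the element with the flat angle, and $e,e'$ its edges at $P$. Let $\Omega^m$ lie across $e$. We use a coordinate $x$ on $e\cup e'$ with $x=0$ at $P$ and $x>0$ on $e$. By Theorem \ref{condensed}, the contribution of $K$ to $\sigma_\ell(u)$ is at least
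\begin{equation}\label{flat}
c\,k\min_{p\in\PP_k}\|u-p\|_{*,e\cup e'}^2 .
\end{equation}
Here $p$ is a single polynomial in $x$ across $P$. It therefore resolves only the scale $1/k$, while about $\sqrt k$ nodes lie within that distance of $P$. To exploit this we use Bernstein's inequality for the doubling weight $|x|^{-1/2}$ \cite{MT}:
\begin{equation}\label{bern}
\int_{-2r_0}^{2r_0}|p'|^2|x|^{-1/2}dx\lesssim(\deg p)^2\int_{-4r_0}^{4r_0}p^2|x|^{-1/2}dx .
\end{equation}

\begin{lemma}\label{lowhang}
Let $\Gamma$ carry $N_h\ge1$ hanging nodes, and let $1\le j\le ck$. Then at least $cjN_h$ eigenvalues are $\gtrsim\sqrt{k/j}$.
\end{lemma}

\begin{proof}
Consider first one hanging node, with $\theta=0$ at $P$ on $e$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ of zero mean, and set $a=\varepsilon/\sqrt{jk}$. Consider the $j$-dimensional space of functions
\[
g=\sum_{i=0}^{j-1}c_i\,\psi(\theta/a-i)\ \text{ on }e,\qquad g=0\ \text{ on all other edges}.
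\]
For small $\varepsilon$ they are supported in $B(P,2r_0)$. On their support $|dx/d\theta|\lesssim ja$. The Poincar\'e inequality on each interval of length $a$, followed by \eqref{bern}, gives for $p\in\PP_k$
\[
\Big|\int_0^\pi g\,p\,d\theta\Big|\lesssim a\,\|g\|_{*,e}\Big(\int_0^{ja}|\partial_\theta p|^2d\theta\Big)^{1/2}\lesssim ja^2k\,\|g\|_{*,e}\|p\|_{*,e\cup e'} .
\]
Since $ja^2k=\varepsilon^2$, we can fix $\varepsilon$ so that the left side is at most $\frac12\|g\|_*\|p\|_*$. Then $\|g-p\|_{*,e\cup e'}^2\ge\frac34\|g\|_*^2$. By \eqref{interp}, $\|g-I_kg\|_*\lesssim(ak)^{-1}\|g\|_*$, which is at most $\frac14\|g\|_*$ if $j\le ck$. Let $w^m=I_kg$, with all other components zero. By \eqref{flat},
\[
s(E_Dw)\gtrsim k\|g\|_{*,e}^2 .
\]

Let $K'\subset\Omega^m$ be the element with edge $e$. By Lemma \ref{edge}(b), $\|g\|_{1/2,\partial K'}^2\lesssim a^{-1}\|g\|_*^2$. Let $v$ be $\chi_P$ times the harmonic extension of $g$ in $K'$, and zero in the other elements. Since $P$ is not blunt for $K'$, \eqref{fine} applies. Proposition \ref{sub} gives
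\[
s(w)\lesssim\big(a^{-1}+k(ak)^{-2}\big)\|g\|_{*,e}^2\lesssim a^{-1}\|g\|_{*,e}^2 .
\]
So \eqref{rayleigh} is $\gtrsim ak\simeq\sqrt{k/j}$ on a space of dimension $j$.

Finally, select $\gtrsim N_h$ hanging nodes such that no element contains two of them. Both estimates involve only the elements at $P$, so they add over the selected nodes. The min--max principle concludes the proof.
\end{proof}

\begin{lemma}\label{lowcross}
If a cross point is a hanging node, then $\lambda_1\gtrsim\sqrt k\log k$.
\end{lemma}

\begin{proof}
Let $P$ be that point and let $k$ be large. By Assumption \ref{dec}, $e'$ is not an edge of $\Omega^m$. The function
\[
v=\varphi\big(-\log|\cdot-P|/\log k\big)
\]
is supported in $k^{-3/2}<|\cdot-P|<k^{-1/2}$. It satisfies $|v|_{1,\Omega^m}^2\lesssim1/\log k$ and $\|\partial_\theta v\|^2_{*,\partial\Omega^m}\lesssim k^{3/4}$. By \eqref{interp}, $\|v-I_kv\|_*^2\lesssim k^{-5/4}$. Let $w^m=I_kv$, with all other components zero. As $P$ is not blunt for $\Omega^m$, Proposition \ref{sub} and \eqref{fine} give $s(w)\lesssim1/\log k$.

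Let $g=v$ on $e$ and $g=0$ on $e'$. On these two edges $E_Dw=\frac12I_kg$. In view of \eqref{flat}, it suffices to show that
\begin{equation}\label{step}
\|g-p\|_{*,e\cup e'}^2\gtrsim k^{-1/2}\qquad\text{for all }p\in\PP_k .
\end{equation}
We may assume that the left side is at most $k^{-1/2}$. Define a polynomial $\zeta$ of degree $2k$ by
\[
\zeta(\sin t)=\frac{\sin((2k+1)t)}{(2k+1)\sin t}.
\]
Then $|\zeta(x)|\le\min\{1,1/(k|x|)\}$ on $[-1,1]$, and $\zeta\ge1/2$ for $|x|\le c/k$. Since $|g|\le1$,
\[
\int_{-4r_0}^{4r_0}(\zeta p)^2|x|^{-1/2}dx\lesssim k^{-1/2}.
\]
By \eqref{bern} and the Cauchy--Schwarz inequality, the oscillation of $\zeta p$ on $|x|\le\varepsilon/k$ is $\lesssim\varepsilon^{3/4}$. Fix a small $\varepsilon$ for which it is at most $1/8$. For large $k$ we have $\zeta g\ge1/4$ on $[\varepsilon/(2k),\varepsilon/k]$, while $\zeta g=0$ on the mirror interval. Hence $|g-p|\ge1/16$ throughout one of these two intervals. This proves \eqref{step}.
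\end{proof}

\begin{corollary}\label{sharp}
In the setting of Theorem \ref{upper}, let $\rho$ be constant and let there be at least one cross point. Then the BDDC and FETI-DP condition numbers are bounded above and below by constant multiples of
\begin{enumerate}[(a)]
\item $L^2$, if no vertex on $\Gamma$ is blunt;
\item $L^2+\sqrt k$, if no subdomain vertex is blunt and $\Gamma$ carries a hanging node;
\item $L^2+\sqrt k\log k$, if a cross point is a hanging node.
\end{enumerate}
In case (b), suppose that the blunt vertices on $\Gamma$ are exactly the $N_h$ hanging nodes. Then
\[
\#\{i:\lambda_i>t\}\simeq N_h\,k/t^2\qquad\text{for }CL^2\le t\le c\sqrt k .
\]
\end{corollary}

\begin{proof}
Combine Theorem \ref{upper} with Lemmas \ref{lowlog}--\ref{lowcross}. For the count, take $j\simeq k/t^2$, with a large constant in Theorem \ref{upper} and a small one in Lemma \ref{lowhang}.
\end{proof}

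\begin{remark}
The linear conditions in Lemma \ref{macro} act on jumps, so they can be imposed as primal constraints. In the setting and range of the eigenvalue count, $O(k/t^2)$ constraints per hanging node thus reduce the largest eigenvalue to $t$. By the min--max principle, no choice of constraints achieves this with a smaller order of magnitude, as long as the scaling is unchanged.
\end{remark}

\begin{remark}
The proofs remain valid if the moments are omitted from the sum in \eqref{ah}, a variant studied for fixed $k$ in \cite{BLR}. They do not cover orthonormalized moments, because Theorem \ref{condensed} uses the geometric decay of the scaled monomials. Reentrant or nearly flat angles at subdomain vertices, and vertices with flat angles on both sides of $\Gamma$, are covered by the upper bounds, but we do not claim matching lower bounds for them. Finally, $\sqrt k$ exceeds $L^2$ only for very large $k$. The algebraic growth is therefore compatible with the polylogarithmic behavior observed at moderate orders in \cite{BPP}.
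\end{remark}

\end{document}
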